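# Witnessing subsystems for Markov chains of tree width one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem of a Markov chain is a part of the chain that, on its own, reaches the goal with at least a prescribed probability. Smallest witnesses can be found in polynomial time if the chain is a tree directed away from its initial state, and finding them is known to be NP-hard on chains of bounded tree width. This paper asks what happens on a tree in which some edges can also be traversed backwards. It shows that the problem is then *strongly* NP-complete, already for one initial state and maximum degree three. Here several leaves may be goal states, and failure is modelled by missing probability rather than by a vertex of the tree. The proof uses a quadratic knapsack problem with unary weights, the *line selection problem*, which describes the first-order effect of the backward edges and is shown to be NP-complete. In addition, an algorithm is given for trees with one initial state. It takes polynomial time whenever the paths made of two-way edges have bounded length.

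## 1 Introduction

When a model checker reports that a set of states is reached with probability at least $\lambda$, the user wants to know which part of the model is responsible. A *witnessing subsystem* answers this by a set of states within which the bound is already met (see [1] for a survey). The smaller the set, the more useful the answer. This leads to the *witness problem*: is there a witnessing subsystem with at most $k$ states?

The problem is NP-complete for Markov decision processes [4] and for acyclic discrete-time Markov chains (DTMCs) [6]. Exact solutions are usually computed by mixed-integer programming [13, 6]. Funke, Jantsch and Baier [6] gave a polynomial algorithm for DTMCs that are trees directed away from the initial state. Since low tree width speeds up other computations on Markov chains [2], one might expect this algorithm to generalise. Jantsch, Piribauer and Baier [9] showed, however, that the problem is NP-hard for directed path-partition width 6, and hence for bounded tree width. Their chains contain $K_{6,6}$, so they have tree width at least 6, and their probabilities are encoded in binary.

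Neither result covers the most basic class of bounded tree width: chains whose *undirected* graph is a tree. Random walks on trees are of this kind, as are processes that descend through a hierarchy and may backtrack. Is the witness problem easy on trees because of their shape, or only because their edges all point the same way?

There is a reason to expect that the shape suffices. The reduction in [9] offers two parallel routes through each layer, and a witness must keep one of them to get through. A tree has no parallel routes. Its side branches can be kept or dropped freely, subject to a single bound on the number of states. If states had costs written in binary, this bound would encode the knapsack problem (cf. the weighted variants in [8]). With unit costs, it is the kind of constraint that dynamic programming normally handles. We show that the problem is hard nevertheless.

**Contributions.**

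- The witness problem is strongly NP-complete for DTMCs with one initial state whose undirected graph is a tree of maximum degree three (Theorem 7). We follow the conventions of [9]: there is a set of goal states, and transition matrices are substochastic. This lowers the tree width at which hardness is known to the least possible value. It also removes the need for large numbers.
- The proof introduces the *line selection problem* and shows that it is NP-complete (Section 3.1). The main step is to make one unary budget enforce many separate either–or decisions.
- For trees with one initial state, a minimal witness can be computed in time $n^{O(d+1)}$. Here $n$ is the input length and $d$ bounds the length of paths of two-way edges leading away from the root (Section 4). The case $d=0$ is the result of [6].

## 2 Preliminaries

**Markov chains.** A DTMC $\mathcal M=(S,P,s_0)$ has a finite state set $S$, an initial state $s_0$, and a nonnegative rational matrix $P$ whose row sums are at most 1. Missing probability is lost. A set $\mathrm{Goal}\subseteq S$ of states without outgoing transitions is given, and $\Pr_{\mathcal M}(\lozenge\mathrm{Goal})$ is the probability of reaching it from $s_0$. Initial distributions, which are allowed in [9], are not used in this paper.

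**Trees.** The *undirected graph* of $\mathcal M$ joins distinct states $s,t$ if $P(s,t)+P(t,s)>0$. The edge is *two-way* if both probabilities are positive, and *one-way* otherwise. We call $\mathcal M$ a *tree chain* if this graph is a tree, and we root the tree at $s_0$.

**Witnessing subsystems.** For $S'\subseteq S$, the subsystem $\mathcal M_{S'}$ arises by deleting all other states. Transitions into deleted states are lost. The set $S'$ is a *witness* for $\lambda$ if $\Pr_{\mathcal M_{S'}}(\lozenge\mathrm{Goal})\ge\lambda$, and it is *minimal* if no witness has fewer states. Deleting states or transitions never increases the probability. It therefore makes no difference to the minimal size whether subsystems may also omit transitions.

## 3 Hardness of the witness problem for tree chains

**Definition 1 (Witness problem).** Given a DTMC $\mathcal M$, $k\in\mathbb N$ and $\lambda\in\mathbb Q$, decide whether $\mathcal M$ has a witness for $\lambda$ with at most $k$ states.

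The problem is in NP, since the probability of a guessed subsystem is found by solving linear equations.

Our chains consist of a two-way path, the *spine*, with optional side branches, the *teeth*. A tooth sends some probability to a goal state and returns a much smaller amount to the spine. The returned probability benefits all later teeth, and it benefits earlier teeth to a degree that decays with distance. The following problem captures this interaction.

**Definition 2 (Line selection problem).** An instance of the *line selection problem* (LSP) has items $1,\dots,m$. Item $u$ has a positive integer *weight* $w_u$, a rational *strength* $\alpha_u\ge0$ and a rational *position* $\gamma_u>0$, where $\gamma_{u+1}\ge8\gamma_u$. Also given are an integer $0\le K\le\sum_u w_u$ and a rational affine function $f(z)=b_0+\sum_u b_uz_u$. The weights are written in **unary**, and all other numbers in binary. Put
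$$Q(z)=\sum_{u<v}w_u\alpha_v\Big(1-\frac{\gamma_u}{\gamma_v}\Big)z_uz_v,\qquad E(z)=Q(z)+f(z).$$
The question is whether some *selection* $z\in\{0,1\}^m$ satisfies $w\cdot z=K$ and $E(z)\le0$.

The argument has three steps:
$$\text{subset sum}\ \longrightarrow\ \text{LSP}\ \longrightarrow\ \begin{matrix}\text{tree chains,}\\ \text{binary numbers}\end{matrix}\ \longrightarrow\ \begin{matrix}\text{tree chains,}\\ \text{unary numbers}\end{matrix}$$
The overall plan, with an intermediate algebraic problem and a separation of good from bad choices, follows [9].

### 3.1 Hardness of the line selection problem

Write $Q=Q_1-Q_2$, where
$$Q_1(z)=\sum_{u<v}w_u\alpha_v\,z_uz_v,\qquad Q_2(z)=\sum_{u<v}(w_u\gamma_u)\frac{\alpha_v}{\gamma_v}\,z_uz_v .$$
If the positions grow quickly, $Q_2$ is tiny. We arrange the items in groups, each with two options of equal weight, and call a selection *good* if it takes exactly one option in every group. The term $Q_1$ excludes all other selections. On good selections, $-Q_2$ agrees up to affine terms with a multiple of the squared error of a subset sum instance. Sums of the form of $Q_2$ are known from *half-products*, whose minimisation is NP-hard [3]. The difficulty here is that $Q_1$ and $Q_2$ share their parameters.

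Two kinds of group are used.

- A group of the first kind offers one of two heavy items. The strengths of these groups decrease so quickly that the *first* wrong choice costs more than all later groups can recover.
- A group of the second kind offers either an item of weight $M+1$, or an item of weight $M$ together with an item of weight 1. The heavy items are controlled as before. The light items are controlled by small perturbations of the strengths. These increase so quickly that the *last* wrong choice costs more than all earlier groups can recover.

The first kind carries a rapidly increasing sequence of subset sum numbers, and the second kind a rapidly decreasing one. Subset sum is easy on either sequence, but hard on their union. A similar splitting underlies hardness proofs for compressed words [12]. The full construction is in Appendix A.

**Proposition 3.** *The line selection problem is NP-complete.*

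### 3.2 Hardness of the witness problem

Fix an LSP instance. Proofs omitted from this section are in Appendix B.

#### 3.2.1 Structure of the reduction

The spine has states $1,\dots,m$, and state 1 is initial. Let $\rho_u=\gamma_u/\gamma_{u+1}\le1/8$ for $1\le u<m$, and let $\rho_0=\rho_m=0$. State $u$ moves to $u+1$ with probability $p_u$ and to $u-1$ with probability $q_u$. We set $p_m=0$, and otherwise
$$p_u=\frac{1-\rho_{u-1}}{2(1-\rho_{u-1}\rho_u)}\le\frac12,\qquad q_u=\frac{2\rho_{u-1}(1-\rho_u)}{1-\rho_{u-1}\rho_u}\le\frac14 .$$
We also use the following quantities:
$$\delta_u=\frac{(1-\rho_{u-1})(1-\rho_u)}{1-\rho_{u-1}\rho_u}\in(0,1],\qquad \mu_u=\frac{2^{1-u}}{\delta_u},\qquad J(u,v)=\alpha_u\min\Big\{1,\frac{\gamma_v}{\gamma_u}\Big\},$$
$$V=1+\sum_uw_u,\qquad \bar\alpha=1+\sum_u\alpha_u,\qquad \theta=\frac{2^{-m}}{200\,mV},$$
$$e_u=-b_u-K\alpha_u-V\sum_vJ(u,v),\qquad C=\bar\alpha\sum_u|e_u|+4mV\bar\alpha^2 .$$
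Let $1/\eta$ be a common denominator of the coefficients of $E$, so that $E(z)>0$ implies $E(z)\ge\eta$. Choose a rational $\epsilon$ of polynomial bit length with
$$0<\epsilon\le\frac{\eta}{16(C+|b_0|)}.\tag{1}$$
Finally, put
$$r_u=\epsilon\delta_u\alpha_u,\qquad \omega_u=w_u+\epsilon e_u,\qquad \lambda=\theta\Big(mV+K+\epsilon b_0-\frac{\epsilon\eta}{2}\Big),\qquad \tau=\frac{\theta\epsilon\eta}{4}.$$
All these numbers can be computed in polynomial time, and they satisfy
$$r_u\le\epsilon\bar\alpha\le\frac1{64},\qquad \sum_u|\omega_u-w_u|\le\frac1{16},\qquad \frac{\theta V}{\mu_u}\le\frac1{400}.\tag{2}$$

Seen from the spine, a side branch acts as a self-loop together with a transition to the goal. For $z\in\{0,1\}^m$ and $y\in[0,2V]^m$, give each spine state $u$ a self-loop of probability $z_ur_u$ and a goal transition of probability $\theta y_u/\mu_u$. We call $y_u$ the *yield* of $u$. By (2), the resulting chain is substochastic. Denote its probability of reaching the goal by $\Pr(z,y)$. The spine was chosen to give the following exact formula, which rests on the classical product form of the inverse of a tridiagonal matrix [7].

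**Lemma 4.** *With $Z=\operatorname{diag}(z)$, we have $\Pr(z,y)=\theta\sum_{j\ge0}\mathbf 1^{T}(\epsilon ZJ)^jy$.*

The term $j=0$ measures the selected weight, and the term $j=1$ contains $Q$. The remaining terms are too small to matter.

**Lemma 5.**

1. *Let $w\cdot z=K$ and $y_u=V+z_u\omega_u$ for all $u$. If $E(z)\le0$, then $\Pr(z,y)\ge\lambda+\tau$. Otherwise $\Pr(z,y)\le\lambda-\tau$.*
2. *If $\sum_uy_u\le mV+K-\frac12$, then $\Pr(z,y)\le\lambda-\tau$ for every $z$.*

The tree chain $\mathcal M_1$ consists of the spine, without self-loops, and two attachments at each state $u$.

- The *anchor* of $u$ is a goal state, entered from $u$ with probability $\theta V/\mu_u$.
- The *tooth* of $u$ is a path of $2w_u$ states, the last of which is a goal state. Let $g_u=\theta\omega_u/\mu_u$. The first state is entered from $u$ with probability $r_u+g_u$. It returns to $u$ with probability $r_u/(r_u+g_u)$ and otherwise moves on. Its other non-goal states move on with probability 1.

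The states outside the teeth form the *core*. For a selection $z$, let $S_z$ consist of the core and the teeth with $z_u=1$. Its probability is $\Pr(z,y)$ with $y_u=V+z_u\omega_u$.

**Proposition 6.** *The chain $\mathcal M_1$ has a witness for $\lambda$ with at most $2m+2K$ states if and only if the LSP instance is a yes-instance.*

*Proof.* If $z$ solves the instance, then $S_z$ is such a witness by Lemma 5(1).

Conversely, let $S'$ be such a witness. After discarding states that are unreachable within $S'$, we may assume that $S'$ contains all ancestors of its states.

Suppose that $S'$ misses a core state. Then it misses an anchor. Its probability is at most that of the whole chain without this anchor. The latter is $\Pr(\mathbf 1,y)$ for a vector $y$ with
$$\sum_uy_u=(m-1)V+\sum_u\omega_u\le mV-\tfrac{15}{16}.$$
This contradicts Lemma 5(2).

So $S'$ contains the core. Let $z$ indicate the teeth that lie entirely in $S'$. The size bound gives $w\cdot z\le K$. Suppose that $w\cdot z\le K-1$. The probability of $S'$ is at most that of the whole chain without the goal states of the other teeth. This is $\Pr(\mathbf 1,y)$ with $\sum_uy_u\le mV+K-\frac{15}{16}$, which again contradicts Lemma 5(2).

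Hence $w\cdot z=K$, and the size bound forces $S'=S_z$. Lemma 5(1) now gives $E(z)\le0$. ∎

#### 3.2.2 Removing the large numbers

The probabilities of $\mathcal M_1$ need polynomially many bits. To avoid this, we view the chain as an electrical network. An edge of resistance $R$ can be replaced by a path whose resistances are powers of two, spell out the binary expansion of $R$, and change by a factor of at most two at each step. Inside such a path, only the probabilities $\frac13,\frac12,\frac23$ occur.

The danger is that a subsystem might profit from keeping only the beginning of such a path, which reflects almost all the probability that enters it. We therefore put the strongly reflecting part of each side branch into the core, by moving the anchor to its far end. The tooth starts there and reflects only an inverse-polynomial fraction. Appendix B.2 carries this out and proves the main result.

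**Theorem 7.** *The witness problem is strongly NP-complete for tree chains. It remains NP-hard if the tree has maximum degree three, the threshold is $\frac1{32}$, and all nonzero transition probabilities belong to*
$$\Big\{\tfrac13,\ \tfrac12,\ \tfrac23,\ 1,\ \tfrac1\Delta,\ 1-\tfrac1\Delta\Big\}$$
*for one integer $\Delta\le|S|$.*

**Remark 8.** In [6] there is a single goal state and a single fail state, and neither counts as a vertex of the graph. Theorem 7 holds under that convention too, with the listed probabilities on the edges of the graph. Give each of our goal states a transition of probability 1 to the common goal, and send all missing probability to the fail state.

## 4 An algorithm for tree chains with short two-way paths

The *two-way depth* of a tree chain is the largest number of edges on a path that leads away from the root and uses only two-way edges. This section shows that the long spine in our reduction is necessary, unless P = NP.

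Let $S_v$ be the set of descendants of $v$, including $v$. For $T\subseteq S_v$ and $x\in[0,1]$, define
$$\operatorname{val}_v(T,x)=g+rx .$$
Here $g$ is the probability of reaching $\mathrm{Goal}$ from $v$ inside $T$, and $r$ is the probability of reaching the parent of $v$ from $v$ through states of $T$. Both are zero if $v\notin T$, and $r=0$ at the root. One should think of $x$ as an assumed value for the parent.

Only extreme points $(g,r)$ matter, as in the domination relation of [9]. Instead of listing them, the algorithm optimises for one $x$ at a time. The value at $v$ is a ratio of two sums over its children, so the standard bisection method for ratio problems [11] applies. Each bisection step queries the children at a trial value for $v$. If a child is attached by a one-way edge, its answer does not depend on the trial value and can be stored. The details are in Appendix C.

**Proposition 9.** *For a tree chain of two-way depth $d$ and a threshold $\lambda$, one can compute a minimal witness, or report that none exists, in time $n^{O(d+1)}$, where $n$ is the length of the input.*

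A two-way path is strongly connected, so it lies in one block of any directed tree partition in the sense of [9]. Thus the witness problem is polynomial on tree chains of bounded directed tree-partition width. In particular, Theorem 7 improves on [9] with respect to tree width, but not with respect to that parameter.

## 5 Conclusion

The polynomial algorithm for tree-shaped Markov chains depends on the direction of their edges. Once backtracking is allowed, the witness problem is strongly NP-complete at tree width one, even with a single initial state. Algorithms based on ordinary tree decompositions were proposed as future work in [9]. Unless P = NP, no exact algorithm of that kind runs in polynomial or pseudo-polynomial time for any fixed positive width. On trees with one initial state, bounding the depth of backtracking restores tractability.

Our reduction uses many goal states and side branches with many states. We do not know the complexity of tree chains with a single goal state that is itself a vertex of the tree. The case of caterpillars, the trees of path width one, is also left open.

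## A Proofs for Section 3.1

*Proof of Proposition 3.* Membership in NP is clear. We reduce from subset sum [10]: given positive integers $s_1,\dots,s_n$ and $0\le T\le\sum_is_i$ in binary, decide whether some subset sums to $T$. Set
$$M=32n,\qquad A=M^{4n+2},\qquad H=A^5\Big(1+\sum_is_i\Big),\qquad \kappa=H^{-4n-1}.$$

**Two monotone sequences.** For $1\le i\le n$, let $N_i=H^{2i}+s_i$ and $N_{2n+1-i}=H^{2i}$. Let $T'=T+\sum_{i=1}^nH^{2i}$. For $\sigma\in\{0,1\}^{2n}$, put
$$\operatorname{err}(\sigma)=\sum_{t=1}^{2n}N_t\sigma_t-T'=\sum_{i=1}^n(\sigma_i+\sigma_{2n+1-i}-1)H^{2i}+\Big(\sum_{i=1}^ns_i\sigma_i-T\Big).$$
If some power $H^{2i}$ has a nonzero coefficient, the largest such power outweighs all other terms. Hence $\operatorname{err}$ has a zero if and only if the subset sum instance is solvable.

**The items.** Let $a_t=M^{4n-t}$ for $1\le t\le2n$, and let $c_t=M^{t-n}$ for $n<t\le2n$. Every $c_s$ is at most every $a_t$.

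There are $2n$ groups, placed in order. A group $t\le n$ has items $X_t,Y_t$, and a group $t>n$ has items $X_t,Y_t,L_t$, in this order.

| Group | Item | Weight $w$ | Position $\gamma$ | Strength $\alpha$ |
|---|---|---|---|---|
| $t\le n$ | $X_t$ | $M$ | $H^{2t-1}$ | $\gamma(X_t)\big(a_t/\gamma(Y_t)+\kappa N_t\big)$ |
| | $Y_t$ | $M$ | $H^{2t-1}+N_t/M$ | $a_t$ |
| $t>n$ | $X_t$ | $M$ | $(a_t+c_t-a_t/H)\,H^{2t-1}$ | $a_t+c_t$ |
| | $Y_t$ | $M+1$ | $H\gamma(X_t)$ | $a_t$ |
| | $L_t$ | $1$ | $(M+1)\gamma(Y_t)-M\gamma(X_t)-N_t$ | $0$ |

Let $K=nM+n(M+1)$. The weights are polynomially bounded, and all numbers have polynomial bit length.

Write $x_t,y_t,l_t$ for the coordinates of a selection that belong to $X_t,Y_t,L_t$. For $\sigma\in\{0,1\}^{2n}$, the *good* selection $z^\sigma$ takes only $Y_t$ from group $t$ if $\sigma_t=1$, and all its items except $Y_t$ if $\sigma_t=0$. It has weight $K$. All other selections of weight $K$ are *bad*.

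**Orders of magnitude.** Give $X_t$ the level $2t-1$, and give $Y_t$ and $L_t$ the level $2t$. An item of level $j$ has its position in $[H^j/A,\,AH^j]$. This follows from three observations.

- For $t\le n$, we have $H^{2t}/M\le\gamma(Y_t)\le H^{2t}$.
- For $t>n$, we have $1\le a_t+c_t-a_t/H\le2M^{3n}$.
- For $t>n$, we have $N_t\le H^{2n}\le\gamma(X_t)$, and so
$$8\gamma(Y_t)\le(M+1)(1-1/H)\,\gamma(Y_t)\le\gamma(L_t)\le(M+1)\gamma(Y_t).$$

Since $H/A^2\ge8$, consecutive positions differ by a factor of at least 8, as required.

For $t\le n$ we have $\alpha(X_t)\le a_tM/H+2H^{-2}\le a_t$. In particular, all strengths are at most $A$. If $u<v$ and $\alpha_v\ne0$, then $v$ has a higher level than $u$, so $\gamma_u/\gamma_v\le A^2/H$. Therefore every selection satisfies
$$0\le Q_2(z)\le(5n)^2(M+1)A^3/H\le\tfrac12.\tag{3}$$

**The term $Q_2$ on good selections.** Consider changing $\sigma_t$ from 0 to 1. By the table, the sum of $w_u\gamma_u$ over the selected items of group $t$ increases by $N_t$. The sum of $\alpha_u/\gamma_u$ over these items decreases by $\kappa N_t$. For $t>n$, the latter uses $\kappa N_t=H^{1-2t}$.

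Pairs of items within group $t$ contribute a function of $\sigma_t$ alone, which is affine. Consequently $Q_2(z^\sigma)$ equals $-\kappa\sum_{s<t}N_sN_t\sigma_s\sigma_t$ plus an affine function of $\sigma$. Since $\sigma_t^2=\sigma_t$, the function
$$\psi(\sigma)=Q_2(z^\sigma)+\frac\kappa2\operatorname{err}(\sigma)^2\tag{4}$$
is affine on $\{0,1\}^{2n}$. It is also nonnegative there.

**The term $Q_1$.** Let $K_t$ be the weight that a good selection has in groups $1,\dots,t$. For an arbitrary selection, write its weight in these groups as $K_t+D_t$, and let $h_t=x_t+y_t-1$. Then $D_t$ is affine in $z$, $D_0=0$, and
$$D_t-D_{t-1}=\begin{cases}Mh_t& t\le n,\\ Mh_t+(y_t+l_t-1)& t>n.\end{cases}\tag{5}$$
The items $L_t$ have strength zero, so
$$Q_1(z)=\sum_t\Big[\big(\alpha(X_t)x_t+a_ty_t\big)(K_{t-1}+D_{t-1})+Ma_tx_ty_t\Big].$$
Define
$$\Phi(z)=\sum_{t=1}^{2n}\Big[\frac{Ma_t}{2}h_t^2+k_tD_{t-1}\Big],\qquad k_t=\begin{cases}\alpha(X_t)x_t+a_ty_t& t\le n,\\ a_th_t+c_t\big(x_t-\frac12\big)& t>n.\end{cases}$$
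We have $h_t^2=2x_ty_t-x_t-y_t+1$, and $k_t$ differs from $\alpha(X_t)x_t+a_ty_t$ by a constant. Hence $\Phi-Q_1$ is affine on $\{0,1\}^m$. On good selections all $h_t$ and $D_t$ vanish, so $\Phi=0$.

We claim that $\Phi(z)\ge1$ for every bad $z$. Note that $|k_t|\le2a_t$ and $|D_t|\le3nM$ for all $t$, and that $D_{2n}=0$.

*Case 1: some $h_t$ is nonzero.* Take the least such $t$. By (5), $|D_{s-1}|\le n$ for all $s\le t$, and $D_{s-1}=0$ if moreover $s\le n$. We bound the summands of $\Phi$ in three parts.

- Those with $s<t$ total at least $-\frac n2\sum_sc_s\ge-na_t$.
- Summand $t$ is at least $Ma_t/2-2na_t=14na_t$.
- Those with $s>t$ total at least $-6nM\sum_{s>t}a_s\ge-12na_t$.

Thus $\Phi(z)\ge na_t\ge1$.

*Case 2: all $h_t$ are zero.* If all $D_t$ were zero as well, $z$ would be good by (5). So take the largest $t$ with $D_{t-1}\ne0$. Then $D_t=0$. Also $t>n$, because $D_0=\dots=D_n=0$. By (5),
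$$D_{t-1}=1-y_t-l_t=x_t-l_t .$$
This number is nonzero, so it is $1$ if $x_t=1$ and $-1$ if $x_t=0$. In both cases summand $t$ equals $c_t/2$. The later summands vanish, as do those with index at most $n$. Hence
$$\Phi(z)\ge\frac{c_t}2-\frac n2\sum_{n<s<t}c_s\ge c_t\Big(\frac12-\frac nM\Big)\ge1 .$$
This proves the claim.

**The affine part.** Let $f(z)=\Phi(z)-Q_1(z)+\psi(y_1,\dots,y_{2n})$. This function is affine on $\{0,1\}^m$. Its coefficients are found in polynomial time by evaluating it at zero and at the unit vectors. We obtain
$$E(z)=\Phi(z)-Q_2(z)+\psi(y_1,\dots,y_{2n}).$$
For bad $z$, the claim, (3) and $\psi\ge0$ give $E(z)\ge\frac12$. For good selections, (4) gives $E(z^\sigma)=\frac\kappa2\operatorname{err}(\sigma)^2$. So the LSP instance is solvable if and only if $\operatorname{err}$ has a zero. ∎

## B Proofs for Section 3.2

### B.1 The spine

*Proof of Lemma 4.* Let $P_0$ be the transition matrix of the bare spine, and let
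$$F(u,v)=2^{u-v}\min\{1,\gamma_v/\gamma_u\}.$$
Substituting the definitions of $p_u$ and $q_u$ gives
$$\frac{(P_0F)(u,v)}{F(u,v)}=\begin{cases}2p_u+q_u/2=1& v>u,\\ 2\rho_up_u+q_u/(2\rho_{u-1})=1& v<u,\\ 2\rho_up_u+q_u/2=1-\delta_u& v=u.\end{cases}$$
Thus $(I-P_0)F=\operatorname{diag}(\delta)$. The matrix $G=\sum_jP_0^j=(I-P_0)^{-1}$ therefore has entries $G(u,v)=F(u,v)/\delta_v$. Its first row is $\mu^T$.

Let $R=\operatorname{diag}(z_ur_u)$ and $U=\operatorname{diag}(\mu)$. Sorting the paths to the goal by the number $j$ of self-loop steps they take gives
$$\Pr(z,y)=\theta\sum_{j\ge0}\mathbf 1^TU(RG)^jU^{-1}y .$$
The $(u,v)$ entry of $URGU^{-1}$ is
$$\mu_u\cdot z_u\epsilon\delta_u\alpha_u\cdot\frac{F(u,v)}{\delta_v\mu_v}=\epsilon z_uJ(u,v).$$
So $URGU^{-1}=\epsilon ZJ$, and the formula follows. ∎

*Proof of Lemma 5.* The column sums of $J$ are at most $\bar\alpha$. The $j$-th term of the sum in Lemma 4 therefore lies between 0 and $2mV(\epsilon\bar\alpha)^j$.

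(1) The term $j=0$ is $mV+K+\epsilon\,e\cdot z$. Since $w\cdot z=K$,
$$\sum_{u,v}z_uJ(u,v)w_vz_v=K\,\alpha\cdot z-\sum_{v<u}w_v\alpha_u\Big(1-\frac{\gamma_v}{\gamma_u}\Big)z_uz_v=K\,\alpha\cdot z-Q(z).$$
Up to an error of at most $\epsilon^2\bar\alpha\sum_u|e_u|$, the term $j=1$ is thus
$$\epsilon\Big(V\sum_{u,v}z_uJ(u,v)+K\,\alpha\cdot z-Q(z)\Big).$$
The terms $j\ge2$ total at most $4mV\bar\alpha^2\epsilon^2$. By the definition of $e_u$ and by (1),
$$\big|\Pr(z,y)/\theta-\big(mV+K+\epsilon b_0-\epsilon E(z)\big)\big|\le C\epsilon^2\le\epsilon\eta/16 .$$
Either $E(z)\le0$ or $E(z)\ge\eta$, and the assertion follows.

(2) The terms $j\ge1$ total at most $4mV\bar\alpha\epsilon\le\frac1{16}$. Hence $\Pr(z,y)/\theta\le mV+K-\frac7{16}$. On the other hand, $\lambda/\theta\ge mV+K-\frac18$ and $\tau/\theta\le\frac14$. ∎

### B.2 Small transition probabilities

We describe chains as *networks*, in which every edge has a positive resistance. An edge is two-way, one-way, or *losing*. A losing edge has no target and stands for missing probability. Each state chooses among the edges it may use, with probabilities inversely proportional to their resistances.

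We use the following standard fact [5]. Start the walk on an undirected network at $u$, and stop it on reaching a set of terminals not containing $u$. The probability of stopping at a given terminal is the fraction of the current that leaves there when $u$ has voltage 1 and all terminals have voltage 0. These probabilities thus obey the series and parallel laws. We apply the fact with the far ends of one-way and losing edges among the terminals.

**Lemma 10.** *Let $R_1,R_2\ge2^{-L}$ be integer powers of two, and let $R\ge8\max\{R_1,R_2\}$ be a multiple of $2^{-L}$. There is a sequence of powers of two with sum $R$, first term $R_1$ and last term $R_2$, in which neighbours differ by a factor of at most two. It has length $O(\log(2^LR))$ and can be computed in polynomial time.*

*Proof.* Let $2^j$ be the largest power of two that is at most $R/8$. Start at $R_1$, double up to $2^j$, halve down to $2^{-L}$, and double up to $R_2$. These terms sum to at most $5\cdot2^j$. The remainder is a nonnegative multiple of $2^{-L}$ below $16\cdot2^j$. Write it as at most 15 copies of $2^j$ plus distinct smaller powers of two, and insert each of these next to an equal term. ∎

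A *wire* of resistance $R$ with *ends* $(R_1,R_2)$ is an edge that will later be subdivided by Lemma 10. It must satisfy $R\ge8\max\{R_1,R_2\}$.

For $0<\pi\le\frac1{16}$, a *$\pi$-filter* consists of an entry state with a losing edge of resistance 1 and a one-way wire to a new goal state. The wire has resistance $1/\pi-1$ and ends $(1,1)$. From the entry state, this goal is reached with probability $\pi$. Filters are always entered by one-way edges.

*Proof of Theorem 7.* We reduce from LSP. Let $B$ be the least power of two with $B\ge16mV$. It is polynomially bounded because the weights are unary. In addition to (1), require $\epsilon\bar\alpha\le1/(512B)$.

**The spine.** Choose rationals $c_u>0$ with $c_up_u=c_{u+1}q_{u+1}$, scaled so that their maximum is $\frac1{16}$. Join $u$ and $u+1$ by a two-way wire of resistance $1/(c_up_u)$ with ends $(1,1)$. Put
$$\varphi_u=1-p_u-q_u\ge\frac14,\qquad X_u=\frac1{c_u\varphi_u}\ge16,\qquad \xi_u=\frac1{c_u(\varphi_u-r_u)}-X_u .$$
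Since $\varphi_u-r_u\ge\frac18$, we have $0\le\xi_u\le8r_uX_u\le X_u/(64B)$. The side branch at $u$ will have resistance $X_u$ without its tooth, and $X_u+\xi_u$ with it.

**The side branches.** If $r_u=0$, let $s_u=1$ and $\zeta_u=0$. Otherwise, let $s_u$ be the power of two in $(2B\xi_u,4B\xi_u]$, and let
$$\zeta_u=\frac{4\xi_u}{s_u-2\xi_u}\in\Big[\frac1B,\frac3B\Big].$$
In both cases $s_u\le X_u/16$ and
$$\frac{s_u(1+\zeta_u)}{2+\zeta_u}=\frac{s_u}2+\xi_u.\tag{6}$$
Define
$$V_u=V\,\frac{\varphi_u-r_u}{\varphi_u}\cdot\frac{2(1+\zeta_u)}{2+\zeta_u},\qquad \pi_u=\frac{2\theta V}{\mu_u\varphi_u},\qquad \pi_u'=\frac{(2+\zeta_u)\,\theta\,(V+\omega_u-V_u)}{\mu_u(\varphi_u-r_u)} .$$
Then
$$|V_u-V|\le V\max\{4r_u,\zeta_u/2\}\le\frac{2V}{B}\le\frac1{8m}.\tag{7}$$
Together with (2), this gives $0<V+\omega_u-V_u\le V$ and $0<\pi_u,\pi_u'\le\frac{24}{400}<\frac1{16}$.

Join $u$ to a new state, its *port*, by a two-way wire of resistance $X_u-s_u/2$ with ends $(1,s_u)$. The port has two more edges, each of resistance $s_u$. The first enters a $\pi_u$-filter, whose goal state is the *anchor* of $u$. Everything beyond the second edge forms the *tooth* of $u$:

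- If $r_u=0$, the second edge enters a $\pi_u'$-filter.
- If $r_u>0$, it is a two-way edge to a state $t_u$. From $t_u$, a one-way wire of resistance $s_u\zeta_u$ enters a $\pi_u'$-filter. Both ends of this wire are $s_u/(8B)$.

Finally, add a new initial state with two one-way edges of equal resistance. One leads to spine state 1. The other enters a $(\frac1{16}-\lambda)$-filter, whose goal state is the *root anchor*. This is possible because $0<\lambda\le2mV\theta\le\frac1{200}$.

The network is a tree of maximum degree three, and every wire has resistance at least eight times its larger end.

**Probabilities in the network.** Call a subsystem *standard* if it arises by deleting some entire teeth and some goal states. Let $z$ indicate the teeth that are not deleted entirely.

If $z_u=0$, the edge from the port to the tooth is losing. The branch at $u$ then has resistance $X_u$, and half of its current enters the filter of the anchor. If $z_u=1$, the branch has resistance $X_u+\xi_u$ by (6). The filters of the anchor and of the tooth then receive the fractions $\frac{1+\zeta_u}{2+\zeta_u}$ and $\frac1{2+\zeta_u}$ of its current.

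A walk from $u$ therefore first reaches $u+1$, first reaches $u-1$, or leaves the spine for good through the branch, with probabilities in the proportion
$$p_u:q_u:(\varphi_u-z_ur_u).$$
This is exactly the behaviour of spine state $u$ with a self-loop of probability $z_ur_u$. By the choice of $\pi_u$ and $\pi_u'$, the probability of reaching a goal from spine state 1 is $\Pr(z,y)$, where $y_u$ is the sum of the following contributions of the goal states that are present:

- the anchor of $u$ contributes $V$ if $z_u=0$, and $V_u$ if $z_u=1$;
- the goal state of the tooth contributes $V+\omega_u-V_u$.

If the root anchor is present, the total probability is
$$\tfrac1{32}+\tfrac12\big(\Pr(z,y)-\lambda\big).\tag{8}$$
If it is absent, the total is at most $\frac12\cdot4mV\theta\le\frac1{200}$, by Lemma 4.

**Subdividing the wires.** Round the resistance of each wire down to a multiple of $2^{-L}$, where $2^{-L}$ is at most every wire end. Replace the wire by the path from Lemma 10. All edges of this path are two-way, except that the last edge of a one-way wire stays one-way. By the series law, only the rounding affects the probability of a standard subsystem.

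Suppose that rounding changes every resistance by a relative amount of at most $\nu$. Consider the probabilities of going from $u$ to $u+1$, to $u-1$, or to a goal, before visiting another spine state. Each is zero, or is obtained from the resistances by a bounded number of additions, multiplications and divisions of positive numbers. So each changes by $O(\nu)$, with an absolute constant. The same holds for the filter at the root.

Before rounding, the first two of these probabilities sum to at most $\frac34/(1-\frac1{64})<\frac45$. The linear system for the reachability probabilities on the spine therefore has an inverse of maximum row sum at most 5. Its solution changes by $O(\nu)$. All resistances and $\tau$ have polynomial bit length, so a polynomially large $L$ makes the total change smaller than $\tau/2$ for every standard subsystem.

Let $\Delta=8B+1$, and let $\Lambda$ be the maximum of $\Delta$ and the numbers of states of the teeth. Extend tooth $u$ to exactly $\Lambda w_u$ states, by inserting states that move on with probability 1 just before its goal state. Call the result $\mathcal M_2$. Its *core* consists of the states outside the teeth. Let $k$ be the size of the core plus $\Lambda K$.

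At the initial state, the spine states, the ports and the filter entries, all usable edges have equal resistance. Inside wires, adjacent resistances differ by a factor of at most two. At $t_u$ they differ by the factor $8B$. So $\mathcal M_2$ has only the transition probabilities listed in the theorem. It has at least $\Delta$ states and is computable in polynomial time.

**Correctness.** If $z$ solves the LSP instance, the core together with the selected teeth has $k$ states. It is standard, with $y_u=V+z_u\omega_u$. By Lemma 5(1), (8) and the rounding bound, it is a witness for $\frac1{32}$.

Conversely, let $S'$ be a witness for $\frac1{32}$ with at most $k$ states. As before, we may assume that it is closed under ancestors.

Every core state is an anchor or an ancestor of one. If $S'$ misses a core state, it is therefore contained in the standard subsystem that lacks just one anchor. If this is the root anchor, the probability is at most $\frac1{200}+\frac\tau2<\frac1{32}$. If it is the anchor of $u$, then (2) and (7) give
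$$\sum_vy_v=mV+\sum_v\omega_v-V_u\le mV-1+\tfrac1{16}+\tfrac18 .$$
By Lemma 5(2), (8) and the rounding bound, the probability is again below $\frac1{32}$. So $S'$ contains the core.

Let $z$ indicate the teeth that lie entirely in $S'$, so that $w\cdot z\le K$. Suppose that $w\cdot z\le K-1$. The set $S'$ is contained in the standard subsystem that lacks just the goal states of the other teeth. By (2) and (7), this subsystem has
$$\sum_vy_v\le mV+K-1+\tfrac1{16}+\tfrac18,$$
and Lemma 5(2) gives the same contradiction.

Hence $w\cdot z=K$, and $S'$ consists exactly of the core and the selected teeth. Lemma 5(1), (8) and the rounding bound now give $E(z)\le0$. ∎

## C Proofs for Section 4

*Proof of Proposition 9.* Remove all unreachable states, so that goal states have no children. We describe a procedure $\operatorname{Opt}(v,x)$. For every $0\le j\le|S|$, it returns a set $T\subseteq S_v$ that maximises $\operatorname{val}_v(T,x)$ subject to $|T|\le j$. For $j=0$ the answer is $\varnothing$. For a goal state $v$ and $j\ge1$, the answer is $\{v\}$.

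**A threshold test.** Let $v$ be a non-goal state, and let $v\in T\subseteq S_v$. Let $q$ be the transition probability from $v$ to its parent, with $q=0$ at the root. Define
$$F_T(y)=qx+P(v,v)\,y+\sum_{c\text{ child of }v}P(v,c)\operatorname{val}_c(T\cap S_c,\,y).$$
This is an affine function $F_T(y)=a+by$ with $a,b\ge0$ and $a+b\le1$. Splitting paths at their visits to $v$ shows that $\operatorname{val}_v(T,x)=a/(1-b)$ if $b<1$. If $b=1$, then $a=0$ and the value is zero. In both cases, for $y\in[0,1]$,
$$\operatorname{val}_v(T,x)>y\iff F_T(y)>y.\tag{9}$$
Given $y$, call $\operatorname{Opt}(c,y)$ for every child $c$. Then distribute the budget $j-1$ among the children by the usual knapsack recurrence. This maximises $F_T(y)$ with polynomial additional work. By (9), it either finds a set of value greater than $y$ or shows that none exists.

**Bisection.** By Cramer's rule, there is a polynomially bounded $\ell$ such that, for every $v$ and $T$, the two coefficients of $\operatorname{val}_v(T,\cdot)$ have a common denominator of at most $2^\ell$. If $x$ is a multiple of $2^{-i}$, distinct values $\operatorname{val}_v(T,x)$ therefore differ by at least $2^{-2\ell-i}$.

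Start with the interval $[0,1]$ and the stored set $\varnothing$, and test the midpoint. If the test finds a set, store it and keep the upper half. Otherwise keep the lower half. The optimum and the value of the stored set both remain in the current interval. After $2\ell+i+1$ steps, the stored set is optimal. All trial values are multiples of $2^{-(2\ell+i+1)}$.

**Running time.** If $v$ is the root or has no transition to its parent, then $\operatorname{val}_v$ does not depend on $x$. Process these states bottom-up, run $\operatorname{Opt}(v,0)$ once for each, and answer later calls from the stored result.

The remaining recursive calls descend only along two-way edges, so they are nested at most $d$ deep. Trial values thus have at most $(d+1)(2\ell+1)$ bits, which is polynomial because $d<|S|$. Each call does polynomial work and makes polynomially many further calls. The total time is $n^{O(d+1)}$.

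Finally, $\operatorname{val}_{s_0}(T,0)=\Pr_{\mathcal M_T}(\lozenge\mathrm{Goal})$. Return the set for the least $j$ whose optimal value at the root is at least $\lambda$. If there is no such $j$, no witness exists. ∎
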